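# POISON REMEMBERS: GENERATING LOGICALLY NEW STATEMENTS IN THE LIMIT IS COMPLETE FOR $\mathbf\Pi^0_3$ GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every countable class of infinite languages can be generated in the limit if an output only has to be unseen. Suppose instead that it must not follow from the examples and the generator's earlier outputs. We determine exactly how hard it then is to tell which countable classes have a deterministic generator. For propositional theories the problem is $\Game\mathbf\Pi^0_3$-complete: it is as hard as deciding the winner of an infinite game with a $\mathbf\Pi^0_3$ payoff. No notion of novelty given by a span is harder. Completeness also holds, for classes of arbitrary languages, when novelty means leaving the convex hull in $\mathbb Q^2$, passing the Pareto front in $\mathbb Q^2$, or being new in each of a certain countable family of matroids. It persists when finitely many early outputs, including all the false ones, are struck from the record. In these settings generatability is therefore neither analytic nor coanalytic, and no Borel condition on dimensions, witnesses or forbidden trees characterizes it. This refutes a characterization proposed by Anonymous (2027) and every repair of the same form. We also mark the limits of the phenomenon. For theories over a countable classical background theory, the theorem of Kleinberg and Mullainathan transfers if the Lindenbaum algebra is atomic, and the problem is $\Game\mathbf\Pi^0_3$-complete otherwise. For countable identifiable classes and every span, one ordinal rank decides generatability.

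## 1 INTRODUCTION

A student is shown the laws of an unknown theory one at a time. After each, she must add to the blackboard a law that does not follow from what is already there. She may be wrong finitely often, but nothing is erased. When can she succeed?

If she only has to write an unseen sentence, she can succeed for every countable list of candidate theories (Kleinberg & Mullainathan, 2024), even when she cannot identify the theory (Gold, 1967). Anonymous (2027) introduced the stronger requirement, with an arbitrary *span* in place of logical consequence. For locally Noetherian spans, matroids among them, they showed that a countable class is generatable exactly when no language is spanned by finitely many of its own strings. Logic is not locally Noetherian. There a wrong output can combine with later examples to imply the whole target, an effect they call *poisoning*. Their first open problem asks whether generatability is then characterized by safe regions that grow with the sample. Their second asks what governs novelty in countably many matroids at once.

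**Poison is memory.** An output that the examples have not yet confirmed restricts what the generator may say next, because two such outputs together may poison some language. We show that these restrictions can store a position of an infinite game. Although every true output is eventually confirmed, an adversary can make the generator copy the position into a new output, extended by one move, before confirming the old one. A successful generator must therefore play the game and win it.

**The exact complexity.** Our main result, Theorem 4.3, concerns deterministic generators and countable classes. For every span, generatability in the limit lies in $\Game\mathbf\Pi^0_3$, the class of problems that ask for the winner of a $\mathbf\Pi^0_3$ game. It is complete for this class whenever the span is *branching* (Definition 2.3). Branching spans include

- propositional consequence, where the hard classes consist of deductively closed theories;
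- the convex hull and Pareto dominance in the rational plane;
- a union of countably many topic matroids.

In the last two items the languages need not be closed under the span.

A characterization usually says that a dimension is finite, that a chain or a witness assignment exists, or that an infinite tree does not. On countable classes such conditions are Borel, analytic or coanalytic. For a branching span, no countable Boolean combination of them equals generatability (Corollary 4.4). Neither open problem has a general answer of this kind.

**Forgiveness does not help.** One might blame the convention that a single false statement stays on the board forever. We therefore also allow an *amnesty*, which removes any finite initial segment of the outputs after the fact. All remaining outputs are true, and they need only be novel with respect to the examples and their remaining predecessors. For branching spans the complexity is unchanged.

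**Where the games stop.** Among countable classical logics there is a dichotomy, decided by atomicity of the Lindenbaum algebra (Theorem 5.1). For countable classes that can be identified in the limit, an ordinal rank characterizes generation under every span (Theorem 6.1). Table 1 collects the answers.

Table 1: Generatability of countable classes by deterministic generators. Entries without a theorem number follow from Kleinberg & Mullainathan (2024), Raman et al. (2025) and Anonymous (2027).

| level | unseen strings | locally Noetherian span | propositional theories |
|---|---|---|---|
| uniform | finite closure dimension | finite core dimension | finite core dimension |
| non-uniform | always | a Borel condition | analytic-complete (6.2) |
| limit, identifiable class | always | no finite core | poison rank $\infty$; analytic-complete (6.1, 6.2) |
| limit | always | no finite core | $\Game\mathbf\Pi^0_3$-complete (4.3) |
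| limit with amnesty | always | no finite core | $\Game\mathbf\Pi^0_3$-complete (4.3) |

**Related work.** The model and the idea of poisoning are due to Anonymous (2027), and our guards develop their explosion example. They rule out criteria that look only inside single languages, whereas the criteria we rule out may inspect the whole class. Li et al. (2026b) characterize generation of unseen strings for arbitrary classes by finite witnesses, and use uncountable classes to exclude certain local dimensions. Our obstruction is countable and applies to witnesses as well. Metric novelty (Li et al., 2026a) and the logical novelty of Mullins (2026) are measured against the evidence alone. Generation without repetition (see Panigrahi et al., 2026) counts own outputs, but only as strings. We use the locking argument of Blum & Blum (1975), and our rank follows the use of game ranks in learning by Bousquet et al. (2021). For the game quantifier see Moschovakis (2009, §6D). Davis (1964) proved determinacy at this level, and Welch (2015) analyses the complexity of the winning strategies.

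## 2 MODEL

### 2.1 Generation, spans and amnesty

We follow Anonymous (2027). The universe $\mathcal X$ is countably infinite, a *language* is an infinite subset of it, and a *text* for a language $K$ is a sequence with range $K$. A *span* is a monotone map $\Psi$ on subsets of $\mathcal X$ with $E\subseteq\Psi(E)$. A *generator* is a deterministic map $G:\mathcal X^*\to\mathcal X$, not necessarily computable. On a stream $x_1,x_2,\dots$ write
$$y_t=G(x_{1:t}),\qquad S_t=\{x_1,\dots,x_t\},\qquad E_t=S_t\cup\{y_1,\dots,y_{t-1}\}.$$
Round $t$ *succeeds* for $K$ if $y_t\in K\setminus\Psi(E_t)$.

**Definition 2.1 (Three guarantees).** A class $\mathcal H$ is generatable

- *in the limit* if some $G$ succeeds at all late rounds of every text for every $K\in\mathcal H$;
- *non-uniformly* if there are $G$ and numbers $d(K)$ such that, on every stream inside $K\in\mathcal H$, each round with $|S_t|\ge d(K)$ succeeds;
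- *with amnesty* if for some $G$, every text for every $K\in\mathcal H$ has a round $s$ such that
$$y_t\in K\setminus\Psi(S_t\cup\{y_s,\dots,y_{t-1}\})\qquad\text{for all }t\ge s.$$

Non-uniform generation implies generation in the limit, which implies generation with amnesty. A *finite core* of $K$ is a finite $C\subseteq K$ with $K\subseteq\Psi(C)$. One language with a finite core defeats all three guarantees.

### 2.2 Measuring a criterion

Code a countable class by a list of its languages, a point of $(2^{\mathcal X})^{\mathbb N}$. Let $\mathrm{Gen}(\Psi)\subseteq\mathrm{Amn}(\Psi)$ be the sets of codes of classes that are generatable in the limit and with amnesty.

A set is $\mathbf\Pi^0_3$ if it is a countable intersection of $F_\sigma$ sets. Take such a set $P$ of pairs $(z,f)$, where $z$ is a parameter and $f\in\mathbb N^{\mathbb N}$. Players I and II choose the entries of $f$ alternately, and II wins if $(z,f)\in P$. The sets
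$$\{z:\text{II has a winning strategy}\}$$
form the class $\Game\mathbf\Pi^0_3$. A member is *complete* if every $\Game\mathbf\Pi^0_3$ subset of $\mathbb N^{\mathbb N}$ is a continuous preimage of it.

We use a normal form. A *position* of length $|p|=n\ge1$ is a bit sequence $p=(a_1,b_1,\dots,a_n,b_n)$, where I chose the $a_i=a_i(p)$ and II chose the $b_i$. A *colouring* $c$ assigns a natural number to each position. Player II wins a play $p_1,p_2,\dots$ of the game $\Gamma(c)$ if $c(p_n)\to\infty$. We say that she *wins* $\Gamma(c)$ if she has a winning strategy.

**Lemma 2.2 (Standard facts).** (a) The set of colourings $c$ for which II wins $\Gamma(c)$ is $\Game\mathbf\Pi^0_3$-complete. (b) No complete set lies in the $\sigma$-algebra generated by the analytic sets.

### 2.3 Branching spans

Let $\Omega=\{0,1\}^{\mathbb N}$. The *cube* $\Omega_w$ consists of the sequences extending the binary word $w$. The clopen sets are the finite unions of cubes.

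**Definition 2.3 (Branching).** A span $\Psi$ is *branching* if there are a set $\mathcal X_0\subseteq\mathcal X$, a finite $Z\subseteq\mathcal X_0$, and a clopen *footprint* $[x]\subseteq\Omega$ for each $x\in\mathcal X_0$, as follows. Members of $Z$ have empty footprint, and each cube $\Omega_w$ is the footprint of a designated string $v_w$. For every finite $E$ with $Z\subseteq E\subseteq\mathcal X_0$, writing $[E]=\bigcup_{x\in E}[x]$:

- (B1) all but finitely many $y\in\mathcal X_0$ with $[y]\subseteq[E]$ lie in $\Psi(E)$;
- (B2) $v_w\notin\Psi(E)$ whenever $\Omega_w\cap[E]=\emptyset$.

**Proposition 2.4 (Four instances).** The following spans are branching.

1. Consequence in classical propositional logic with countably infinitely many variables.
2. Pareto dominance on $\mathbb Q^2$, where $\Psi(E)$ is the set of points coordinatewise at most some point of $E$.
3. The convex hull on $\mathbb Q^2$.
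4. The span on binary words under which a word is redundant if it is a prefix or an extension of a word already said. This is a union of the closures of countably many topic (partition) matroids.

In the first instance, the footprint of a formula is the set of assignments that it rules out. Lemma 2.2 and Proposition 2.4 are proved in Appendix A.

A nonempty open set $U$ defines the language $L(U)=\{x\in\mathcal X_0:[x]\subseteq U\}$, and a family $\mathcal U$ of such sets defines a class $L(\mathcal U)$. In propositional logic every $L(U)$ is a deductively closed theory.

## 3 ONE MECHANISM: WHAT IS UNCONFIRMED IS REMEMBERED

All branching spans can be treated at once through a *covering game* on a countable family $\mathcal U$ of nonempty open subsets of $\Omega$. The adversary *exhausts* some $U\in\mathcal U$ by showing clopen sets $R_1\subseteq R_2\subseteq\cdots$ with union $U$. After $R_t$ a strategy answers with a clopen set $Y_t$. The *used set* is $H_t=R_t\cup Y_1\cup\dots\cup Y_{t-1}$, and the round is *won* if
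$$Y_t\subseteq U\qquad\text{and}\qquad Y_t\not\subseteq H_t.$$
The family is *winnable* if one strategy wins all late rounds of every exhaustion of every member.

A strategy is *normal* if each answer is either empty (a *pass*) or a cube disjoint from $H_t$. A winning strategy can be made normal by simulating it and answering with a cube inside $Y_t\setminus H_t$ whenever that set is nonempty.

**Lemma 3.1 (Translation).** For a branching span, if $\mathcal U$ is winnable then $L(\mathcal U)$ is generatable in the limit. For propositional consequence the converse also holds.

Let $o=0^\infty$. The *cells* $C_i=\Omega_{0^i1}$, $i\ge0$, partition $\Omega\setminus\{o\}$, and the *centre* of $C_i$ is $0^i10^\infty$. A clopen set that omits $o$ meets finitely many cells, and a cube that omits $o$ lies in one cell.

Label the even cells by finite sequences, and let $\Lambda$ be the union of these cells. Two labels *clash* if neither is a prefix of the other, and we assume that some two do. A *guard* is a pair $g=\{u,v\}$ of eventually zero points in cells with clashing labels. Match the guards bijectively with the odd cells, call the cell $T_g$ matched to $g$ its *tag*, and put
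$$V_g=\Omega\setminus(T_g\cup g).$$
An answer given at or before round $t$ is *live* at $t$ if it is nonempty and disjoint from $R_t$.

**Lemma 3.2 (Memory and rescue).**

(a) Suppose a normal strategy wins the family of all $V_g$. At any round with $R_t\subseteq\Lambda$, no two live answers lie in cells with clashing labels.

(b) There is a *rescue rule* with the following property. Suppose all $R_t$ lie in some $V_g$, and the nonempty answers given while $o\notin R_t$ lie in labelled cells whose labels never clash. Then the rule wins every round with $o\in R_t$.

*Proof idea.* Two live answers in clashing cells cover both points of some guard. The remainder of $V_g$ is then compact, and the adversary shows all of it. If one of the two points is left uncovered, there is always room for a new answer near it. Proofs in Appendix B. □

## 4 EVERY $\mathbf\Pi^0_3$ GAME IS A GENERATION PROBLEM

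Distribute the even cells so that each position $p$ labels exactly two of them: a *move cell* $B_p$ of *level* $|p|$, and a *payoff cell* $F_p$ of level $|p|+1$. Write $B_p^\circ$ for $B_p$ without its centre. Given a colouring $c$, the countable family $\mathcal U_c$ consists of the sets $V_g$ and two further kinds of set.

- *Questions.* For $n\ge1$, $m\in\{0,1\}$ and clopen $D$ inside the cells of level less than $n$,
$$N(n,m,D)=D\cup\bigcup\{B_p^\circ:|p|=n,\ a_n(p)=m\}.$$
- *Payoffs.* For $k\in\mathbb N$ and a finite union $D$ of payoff cells,
$$P(k,D)=D\cup\bigcup_pB_p\cup\bigcup\{F_q:c(q)>k\}.$$

**Theorem 4.1 (Simulation).** Player II wins $\Gamma(c)$ if and only if $\mathcal U_c$ is winnable.

*Proof idea.* A strategy that follows a winning strategy of II answers along one branch of labels, so no guard harms it. Conversely, the adversary announces the move $a_n=m$ by exhausting a question until it receives an answer in some $B_p$. That answer names II's reply. The previous such answer is still live, so $p$ extends the previous position. The adversary then shows everything in the move cells up to level $n$ except the new answer, along with the older payoff cells of higher colour. The only remaining options are payoff cells of colour at most $c(p)$. If low colours recur, the strategy loses infinitely many rounds on a single payoff set. Proof in Appendix C. □

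**Proposition 4.2 (Amnesty does not help).** Each countable family $\mathcal U$ of nonempty open sets has an explicit countable companion $\mathcal U^*$ such that, for every branching span, the following are equivalent: $\mathcal U$ is winnable; $L(\mathcal U^*)$ is generatable in the limit; $L(\mathcal U^*)$ is generatable with amnesty.

*Proof idea.* Place infinitely many copies of $\mathcal U$ inside one large language. A locking sequence for that language uses up the amnesty, and the adversary then starts on a fresh copy. Proof in Appendix C. □

**Theorem 4.3 (The exact complexity of generation).** For every span $\Psi$, the sets $\mathrm{Gen}(\Psi)$ and $\mathrm{Amn}(\Psi)$ are in $\Game\mathbf\Pi^0_3$. If $\Psi$ is branching, both are complete. More precisely, there is then a continuous map $c\mapsto\mathcal H_c$ to countable classes of languages without finite cores such that

- if II wins $\Gamma(c)$, then $\mathcal H_c$ is generatable in the limit;
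- otherwise $\mathcal H_c$ is not generatable even with amnesty.

For propositional consequence, $\mathcal H_c$ consists of deductively closed theories.

Every $\mathcal H_c$ would be generatable if only the examples counted as said (Anonymous, 2027, Proposition 5.1). All of the complexity thus comes from the generator's own outputs. Lemma 2.2(b) gives the following consequence.

**Corollary 4.4 (No criterion of the usual form).** For a branching span, generatability of countable classes in the limit is not equivalent to any condition "there is $z$ with $\Phi(\mathcal H,z)$", where $z$ ranges over a Polish space and $\Phi$ is Borel. Nor is it equivalent to a countable Boolean combination of such conditions. The same holds with amnesty, and for classes of propositional theories.

The generator of Kleinberg & Mullainathan (2024) can be run with membership queries alone. This also fails for logical novelty.

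**Corollary 4.5 (No effective generator).** Some uniformly decidable class of propositional theories is generatable in the limit, but not by any computable, or even hyperarithmetic, generator.

The particular criterion proposed by Anonymous (2027, Appendix F.7) already fails on the first move of the game.

**Example 4.6 (Growing regions are not necessary).** The criterion asks for regions $Q(S)$, increasing in the finite sample $S$, with the following property. For all large enough $S$ inside the target $K$, we have $L\cap Q(S)\not\subseteq\Psi(E)$ for every language $L$ of the class with $S\subseteq L\subseteq K$ and every finite $E\subseteq S\cup Q(S)$. In propositional logic, the class given by $N(1,0,\emptyset)$, $N(1,1,\emptyset)$ and all the $V_g$ is generatable in the limit and has no such regions (Appendix C.4).

## 5 CLASSICAL LOGICS: A DICHOTOMY

Let $T_0$ be a consistent theory in a countable classical language, propositional or first-order. Let $\mathcal X$ be the set of sentences and $\Psi(E)$ the set of consequences of $T_0\cup E$. A *theory over $T_0$* is a $\Psi$-closed set. The Lindenbaum algebra of $T_0$ is *atomic* if every sentence consistent with $T_0$ belongs to a consistent complete theory that is finitely axiomatizable over $T_0$.

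**Theorem 5.1 (Dichotomy).** Consider countable classes of theories over $T_0$.

(a) If the algebra is atomic, a class is generatable in the limit, or with amnesty, exactly when none of its members is finitely axiomatizable over $T_0$.

(b) Otherwise both properties are $\Game\mathbf\Pi^0_3$-complete.

*Proof idea.* Denying one atom cannot poison any theory, and in an atomic algebra such denials never run out. An algebra that is not atomic contains a copy of propositional logic below one of its elements. Proof in Appendix D. □

The theory of algebraically closed fields falls under (a). Peano arithmetic falls under (b), as does every consistent computably axiomatized extension of it, since by the Gödel–Rosser theorem their algebras have no atoms.

## 6 IDENTIFIABLE CLASSES, AND THE NON-UNIFORM LEVEL

A class is *identifiable* if some learner, computable or not, guesses the target correctly at all late rounds of every text. A countable class is identifiable exactly when each member $K$ has a finite *tell-tale* $T\subseteq K$, meaning that no member $K'$ satisfies $T\subseteq K'\subsetneq K$ (Angluin, 1980). For such classes, a failure to generate can be exposed in finitely many steps of the following test.

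An *audit* has states $(S,O,K)$: a finite set of examples, a finite set of outputs, and a current language. It starts with $S=O=\emptyset$ and no current language. The auditor has two kinds of move.

- *Name* a language $K'\in\mathcal H$ containing $S$. A reply is a finite $T\subseteq K'$, and the new state is $(S\cup T,O,K')$.
- *Show* a string $x$ of the current language $K$. A reply is some $y\in K\setminus\Psi(S\cup O\cup\{x\})$, and the new state is $(S\cup\{x\},O\cup\{y\},K)$.

A state has rank at most $\alpha$ if the auditor has a move all of whose replies lead to states of rank less than $\alpha$. In particular, a move with no reply gives rank $0$. States that receive no ordinal have rank $\infty$. The *poison rank* of $\mathcal H$ is the rank of the initial state.

**Theorem 6.1 (Identifiable classes, every span).** For every span, a countable class that is generatable in the limit has poison rank $\infty$. For countable identifiable classes the converse holds.

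**Theorem 6.2 (The intermediate level).** Among countable classes of propositional theories, each of the following properties is analytic-complete: (a) being identifiable and generatable in the limit; (b) being non-uniformly generatable. The ordinal poison ranks of identifiable classes of propositional theories are unbounded below $\omega_1$.

*Proof idea.* A generator survives an audit by answering each name with a locking sequence. In the other direction, it follows an identifier and waits until the set requested in the audit has appeared. For hardness, guards force it to trace an infinite branch of a given tree. Proofs in Appendix E. □

## 7 DISCUSSION

Compactness explains when the examples use up a language. It does not capture how a generator's outputs constrain one another over time. For countable classes and deterministic generators these constraints can encode any $\mathbf\Pi^0_3$ game, already in propositional logic and for convex hulls in the plane. Criteria of the usual form therefore need a restriction on the span, such as atomicity, or on the class, such as identifiability. Our hard classes are built for the reduction, and we make no claim that classes met in practice resemble them.

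**Open problems.** (1) Branching is sufficient for completeness. Exactly which spans have a complete generation problem? (2) Does completeness for the convex hull persist when every language is convex? (3) How far beyond identifiable classes does the poison rank remain decisive?

## A GAMES AND SPANS

### A.1 Lemma 2.2: standard facts

*(a), membership.* The condition $c(p_n)\to\infty$ is $\mathbf\Pi^0_3$ in the colouring and the play. Integer moves can be read as bits by their parity.

*(a), from numbers to bits.* Take any $\mathbf\Pi^0_3$ game with parameter $z\in\mathbb N^{\mathbb N}$. Let the player on move spell the number $k$ as $0^k1$, ignoring the opponent's bits meanwhile. A player who never finishes a number loses. The plays in which I never finishes some number form an $F_\sigma$ set. Those in which all numbers are finished form a $G_\delta$ set on which decoding is continuous. So the binary game has a $\mathbf\Pi^0_3$ payoff and the same winner.

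*(a), colours.* Write this payoff as $\bigcap_kA_k$ with each $A_k$ an $F_\sigma$ set. The complement of $A_k$ is the intersection of decreasing open sets $O_j$, with $O_0$ the whole space. Give a pair $(z|n,p_n)$ the score
$$\max\{j\le n:\text{all extensions of the pair lie in }O_j\},$$
and call it *$k$-bad* if its score exceeds that of its predecessor. A parameter and a play lie in $A_k$ exactly when finitely many of their initial pairs are $k$-bad. For $|p|=n$, let $c_z(p)$ be the least $k\le n$ for which $(z|n,p)$ is $k$-bad, or $n$ if there is none. Then $z\mapsto c_z$ is continuous, and the payoff is exactly the condition $c_z(p_n)\to\infty$.

*(b).* The class $\Game\mathbf\Pi^0_3$ contains the analytic sets, since II can play a witness. It contains the coanalytic sets, since I can play a counterexample. It is closed under countable unions and intersections, since II or I can first choose an index. So it contains the $\sigma$-algebra generated by the analytic sets. If a complete set lay in that $\sigma$-algebra, the two classes would coincide on $\mathbb N^{\mathbb N}$, and $\Game\mathbf\Pi^0_3$ would be closed under complements. But a universal $\mathbf\Pi^0_3$ set (Kechris, 1995, §22) yields a universal $\Game\mathbf\Pi^0_3$ set, and the complement of its diagonal is outside the class. □

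### A.2 Proposition 2.4: four instances

*Logic.* Take $\mathcal X_0=\mathcal X$ and $Z=\emptyset$, and let $[\varphi]$ be the set of assignments falsifying $\varphi$. Every clopen set is a footprint. For finite $E$ we have $E\models\varphi$ if and only if $[\varphi]\subseteq[E]$, which gives (B1) and (B2).

*A sufficient condition for (B1).* In the other instances $\mathcal X_0$ consists of $Z$ and the distinct strings $v_w$. It suffices to check
$$v_w\in\Psi(Z\cup\{v_u\})\quad\text{whenever }w\text{ extends }u.\tag{1}$$
Indeed, suppose $\Omega_w\subseteq[E]$ and $w$ is at least as long as every $u$ with $v_u\in E$. Then $w$ extends one such $u$. Only finitely many words are shorter.

*Pareto dominance.* Let $Z=\emptyset$ and $v_w=(-a,b)$, where $[a,b]\subseteq[0,1]$ is the dyadic interval of $w$. Then $v_w\le v_u$ if and only if $w$ extends $u$. This gives (1) and (B2).

*Prefixes.* Let $Z=\emptyset$ and $v_w=w$. Two cubes meet exactly when their words are comparable, which gives (1) and (B2). For each pair of distinct comparable words, take the partition whose only nonsingleton topic is that pair. The span is the union of the corresponding closures.

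*Convex hull: the points.* Put $\varepsilon_0=1$ and $\varepsilon_{n+1}=\varepsilon_n^2/32$, so that $\sum_{j>n}\varepsilon_j\le\varepsilon_n^2/16$. Define
$$t_w=\sum_{i=1}^{|w|}w_i\varepsilon_i\in[0,\tfrac1{16}],\qquad v_w=\bigl(t_w,\ t_w^2-\tfrac14\varepsilon_{|w|}^2\bigr),\qquad Z=\{(-1,1),(1,1)\}.$$

*Convex hull: (1).* Let $w$ properly extend $u$, let $n=|u|$, and write $v_w-v_u=(d,h)$. Then $0\le d\le\varepsilon_n^2/16$ and $h\ge\varepsilon_n^2/8\ge2d$. In the triangle with vertices $Z\cup\{v_u\}$, the left side has negative slope and the right side has slope at most $(5/4)/(15/16)<2$. So $v_w$ lies above both of these lines. It also lies below height $1$, hence in the triangle.

*Convex hull: (B2).* The affine function $\lambda(\xi,\eta)=\eta-2t_w\xi+t_w^2$ is negative at $v_w$ and nonnegative on $Z$. If $\Omega_u\cap\Omega_w=\emptyset$, the two words first differ at some $i\le|u|$, so $|t_u-t_w|\ge\varepsilon_i/2\ge\varepsilon_{|u|}/2$. Therefore
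$$\lambda(v_u)=(t_u-t_w)^2-\tfrac14\varepsilon_{|u|}^2\ge0.$$
Thus $\lambda$ separates $v_w$ from the convex hull of $E$ whenever $\Omega_w\cap[E]=\emptyset$. □

## B THE MECHANISM

### B.1 Lemma 3.1: translation

*From a strategy to a generator.* Feed $R_t=[S_t]$ to a normal winning strategy. Output $v_w$ when it answers $\Omega_w$, and $x_1$ when it passes. On a text for $L(U)$ the sets $R_t$ exhaust $U$, and $[E_t\cup Z]=H_t$. At a won round $\Omega_w\subseteq U$ and $\Omega_w\cap H_t=\emptyset$. So $v_w\in L(U)$, and $v_w\notin\Psi(E_t)$ by (B2) and monotonicity.

*The converse for logic.* Given $R_t$, extend a simulated stream by a formula with footprint $R_t$ and by those of the first $t$ formulas of $\mathcal X$ whose footprints lie in $R_t$. Answer with the footprint of the generator's last output. If the $R_t$ exhaust $U$, compactness makes the stream a text for $L(U)$. A successful output has its footprint inside $U$. That footprint is not covered by the simulated history, which covers $H_t$. □

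### B.2 Lemma 3.2: memory and rescue

*(a).* Let $Y,Y'$ be live answers in cells with clashing labels. Choose eventually zero points $u\in Y$ and $v\in Y'$, and let $g=\{u,v\}$. The clopen set
$$R_{t+1}=\Omega\setminus(T_g\cup Y\cup Y')$$
contains $R_t$ and lies in $V_g$. Show it, and continue with any exhaustion of $V_g$. The used set now contains $V_g$, so no later round is won. This contradicts the hypothesis.

*(b), the rule.* Once $o\in R_t$, only finitely many tags are disjoint from $R_t$. Call their guards the *candidates*. Answer with a cube inside $\Lambda\setminus H_t$ that contains no point of a candidate, and pass if there is none.

*(b), success.* The guard $g$ is always a candidate, so such a cube lies in $V_g$ and wins the round. The two points of $g$ lie in clashing cells, so one of them, say $u$, avoids all answers given before the rescue began. It also avoids every $R_t$ and every rescue answer. Hence $\Lambda\setminus H_t$ is an open set containing $u$. As $\Omega$ has no isolated points, this set contains a cube avoiding the finitely many points of the candidates. □

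## C THE SIMULATION

### C.1 Theorem 4.1: from Player II to a covering strategy

Fix a winning strategy for II.

*The strategy.* If $o\in R_t$, use the rescue rule. Otherwise, pass if $R_t$ is empty or is not contained in $\Lambda$. In the remaining case let $\ell_t$ be the highest level of a cell that meets $R_t$.

We maintain a position $p$ of length $\ell_t$, starting from the empty sequence. When $\ell_t$ rises to a new value $n$, put $m=a_n(q)$ for some move cell $B_q$ of level $n$ that meets $R_t$, or $m=0$ if there is none. Extend $p$ to length $n$ by letting I play $m$ in move $n$ and $0$ in any skipped moves, while II follows her strategy.

If the centre of $B_p$ is outside $R_t$, select the cell $B_p$. Otherwise select $F_p$. Answer with a cube in the selected cell that avoids its centre and $H_t$.

*The answer exists.* The centre of the selected cell is outside $R_t$. For $F_p$ this holds because its level is $\ell_t+1$. No earlier answer contains a centre. So a neighbourhood of this centre misses the clopen set $H_t$, and it contains a suitable cube.

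*Guards.* The successive values of $p$ extend one another, so their labels never clash. An exhaustion of $V_g$ eventually contains $o$, and Lemma 3.2(b) applies.

*Questions.* On an exhaustion of $N(n,m,D)$, the level $\ell_t$ reaches $n$ and stays there. The only cells of level $n$ that meet this set are the $B_q$ with $a_n(q)=m$. So the final position has $a_n(p)=m$. The centre of $B_p$ is never shown, and all later answers lie in $B_p^\circ\subseteq N(n,m,D)$.

*Payoffs.* On an exhaustion of $P(k,D)$ we have $\ell_t\to\infty$. The positions lie along one infinite play that follows II's strategy, so eventually $c(p)>k$. From then on both $B_p$ and $F_p$ lie in $P(k,D)$. □

### C.2 Theorem 4.1: from a covering strategy to Player II

Fix a normal strategy that wins $\mathcal U_c$.

**Claim (No answers ahead of the game).** If $R_t$ lies in the cells of level at most $n$, then $Y_t$ is not a cube inside a cell whose label has length greater than $n$.

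*Proof.* Suppose $Y_t$ is such a cube, with label $q$. Put $m=1-a_{n+1}(q)$, and continue with an exhaustion of $N(n+1,m,R_t)$. The cell of $Y_t$ has level greater than $n$ and is not one of the move cells of this question. So $Y_t$ stays live. Eventually a round is won, by a cube disjoint from $R_t$. That cube is live and lies in some $B_p$ with $|p|=n+1$ and $a_{n+1}(p)=m$. The labels $p$ and $q$ clash, contradicting Lemma 3.2(a). □

*The strategy of II.* She simulates one run of the covering game in stages. After stage $n$ she has a position $p_n$, the last set shown lies in the cells of level at most $n$, and some answer $I_n\subseteq B_{p_n}$ is live. Before stage $1$ take the last set shown to be empty.

Stage $n$ begins when I plays $a_n$. Let $R$ be the last set shown.

1. *Ask.* Continue with a fixed exhaustion of $N(n,a_n,R)$ by sets containing $R$, until a round is won for that set. This happens because the strategy wins $\mathcal U_c$. The winning cube $I_n$ lies in a cell $B_{p_n}$ with $|p_n|=n$ and $a_n(p_n)=a_n$. For $n>1$ the cube $I_{n-1}$ is disjoint from the question, so it is still live. By Lemma 3.2(a), $p_n$ extends $p_{n-1}$. Player II replies with the last bit of $p_n$.

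2. *Sweep.* In one further round, enlarge the set shown by
$$\Bigl(\bigcup_{|p|\le n}B_p\setminus I_n\Bigr)\ \cup\ \bigcup\{F_q:|q|<n,\ c(q)>c(p_n)\}.$$
The result is clopen, lies in the cells of level at most $n$, and leaves $I_n$ live. Let $J_n$ be the strategy's answer in this round.

This defines a strategy for II. Suppose it loses some play. Then $k=\liminf_nc(p_n)$ is finite. Choose $n_0$ with $c(p_n)\ge k$ for all $n\ge n_0$.

*The run exhausts a payoff.* Let $U$ be the union of all the sets shown. Every move cell lies in $U$, since $I_n$ is swept at stage $n+1$. Payoff cells are shown only whole, and
$$F_q\subseteq U\iff c(q)>c(p_j)\ \text{ for some }j>|q|.\tag{2}$$
Since $c(p_j)=k$ infinitely often, (2) holds for every $q$ with $c(q)>k$. If $c(q)\le k$, it requires $|q|<j<n_0$, which leaves finitely many $q$. Hence $U=P(k,D)$ for a finite union $D$ of payoff cells.

*Infinitely many rounds are lost.* Take any of the infinitely many $n\ge n_0$ with $c(p_n)=k$, and suppose $J_n$ wins its round for $U$. Then $J_n$ is a cube that is disjoint from the used set and lies in a cell contained in $U$. We exclude every such cell.

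- Cells with labels longer than $n$ are excluded by the Claim.
- Each $B_q$ with $|q|\le n$ is covered by the sweep together with the earlier answer $I_n$.
- Let $F_q\subseteq U$ with $|q|<n$, and take $j$ as in (2). If $j\le n$, the cell has been swept. If $j>n$, then $c(q)>c(p_j)\ge k=c(p_n)$, so it was swept at stage $n$.
- Let $J_n\subseteq F_q$ with $|q|=n$. Both $J_n$ and $I_n$ are live, so Lemma 3.2(a) gives $q=p_n$. But $F_{p_n}\not\subseteq U$ by (2), because $c(p_j)\ge k=c(p_n)$ for all $j>n$.

So the covering strategy loses infinitely many rounds of an exhaustion of $U\in\mathcal U_c$, a contradiction. Hence II wins every play. □

### C.3 Proposition 4.2: amnesty

*The companion.* Split the cell $C_e$ into an *arena* $\Omega_{0^e10}$ and a *spare* $\Omega_{0^e11}$. For $A\subseteq\Omega$ put
$$A^{(e)}=C_0\cup\dots\cup C_{e-1}\cup\{0^e10\alpha:\alpha\in A\},$$
and define
$$\mathcal U^*=\{\Omega\setminus\{o\}\}\cup\{U^{(e)}:U\in\mathcal U,\ e\ge0\}.$$
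Generation in the limit implies generation with amnesty, so two implications remain.

*If $\mathcal U$ is winnable, so is $\mathcal U^*$.* Let $e$ be the largest index for which $R_t$ meets $C_e$, or $0$ if $R_t$ is empty. Run a normal winning strategy for $\mathcal U$ inside arena $e$, on the part of $R_t$ in that arena. Start afresh whenever $e$ increases. When the inner strategy passes, answer instead with a spare disjoint from the used set. One exists because the used set is clopen and omits $o$.

Answers made outside the current inner run lie in earlier arenas or in spares. So every answer is a cube that is disjoint from the used set and omits $o$, and every round is won for $\Omega\setminus\{o\}$. On an exhaustion of $U^{(e)}$ the index settles at $e$, and the inner strategy sees an exhaustion of $U$. So all late rounds are won. By Lemma 3.1, $L(\mathcal U^*)$ is generatable in the limit.

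*A locking sequence.* Now let $G$ generate $L(\mathcal U^*)$ with amnesty, and put $K_\infty=L(\Omega\setminus\{o\})$. There is a finite sequence $\sigma$ in $K_\infty$ such that every proper extension $x_{1:t}$ of $\sigma$ inside $K_\infty$ satisfies
$$y_t\in K_\infty\setminus\Psi\bigl(S_t\cup\{y_{|\sigma|+1},\dots,y_{t-1}\}\bigr).\tag{3}$$
Otherwise we could alternately append an extension violating (3) and the next string of $K_\infty$. By monotonicity of $\Psi$, the resulting text would violate the amnesty condition for every $s$.

Call the argument of $\Psi$ in (3) the *record*. It lies in $\mathcal X_0$. Fix $e\ge1$ such that all footprints in $\sigma$ lie in $C_0\cup\dots\cup C_{e-1}$.

*A strategy for $\mathcal U$.* Simulate $G$, starting from $\sigma$. On receiving $R_t$, append to the stream

- the strings of $Z$;
- the strings $v_w$ for finitely many cubes whose union is $R_t^{(e)}$;
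- those of the first $t$ strings of $\mathcal X_0$ whose footprints lie in $R_t^{(e)}$.

Then repeat the last example for as long as the footprint of the latest output is covered by the footprint of the record before it.

These repetitions stop. Let $E$ be the record before the first output tested. Covered outputs leave the footprint of the record equal to $[E]$. By (3) they are pairwise distinct and lie outside $\Psi(E)$. By (B1) there are only finitely many of them. Let $y$ be the final, uncovered output, and answer
$$Y_t=\{\alpha:0^e10\alpha\in[y]\}.$$

*It wins.* Let the $R_t$ exhaust $U\in\mathcal U$. By compactness the simulated stream is a text for $L(U^{(e)})$. So for all late $t$ we have $[y]\subseteq U^{(e)}$, and hence $Y_t\subseteq U$. The record covers $H_t^{(e)}$ and does not cover $[y]$. An uncovered point of $[y]$ must lie in arena $e$, so $Y_t\not\subseteq H_t$. □

### C.4 Theorem 4.3 and its consequences

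*Upper bound.* Identify $\mathcal X$ with $\mathbb N$, and let I play the $x_t$ and II the $y_t$. Strategies of II are exactly generators. Given a list $(K_i)$, let II win if every $K_i$ is infinite and, for every $i$, either the stream is not a text for $K_i$ or all late rounds succeed for $K_i$.

Being infinite and being a text for $K_i$ are $G_\delta$ conditions on the list and the play. Eventual success is an $F_\sigma$ condition, with or without amnesty. So the payoff is $\mathbf\Pi^0_3$. A deterministic generator wins every play exactly when it meets its guarantee on every text.

*Hardness.* Put $\mathcal H_c=L(\mathcal U_c^*)$, listed by the parameters of its members in an order independent of $c$. Theorem 4.1 and Proposition 4.2 give the two alternatives. Only the payoff sets depend on $c$. A clopen set either contains $o$, and then lies in no payoff, or meets finitely many cells. So membership of a string in a listed language depends on finitely many colours, and $c\mapsto\mathcal H_c$ is continuous. Lemma 2.2(a) gives completeness.

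*No finite cores.* No member $U$ of $\mathcal U_c^*$ is closed. For finite $E\subseteq L(U)$, the open set $U\setminus[E]$ is therefore nonempty and contains a cube $\Omega_w$. By (B2), $v_w\in L(U)\setminus\Psi(E)$. □

*Corollary 4.5.* By a theorem of Kleene, some computable tree $T\subseteq\mathbb N^{<\mathbb N}$ has an infinite branch but no hyperarithmetic one (Rogers, 1967, Ch. 16). Read II's bits as spelling numbers in the code $0^k1$. Let $c(p)$ be the length of the sequence she has spelled if that sequence lies in $T$, and $0$ otherwise. Then II wins $\Gamma(c)$, and each of her winning strategies computes a branch of $T$.

The class of propositional theories $L(\mathcal U_c)$ is uniformly decidable. It is generatable in the limit by Theorem 4.1 and Lemma 3.1. The translation in B.1, the passage to a normal strategy and the stages in C.2 are all effective. So every successful generator computes a branch of $T$. □

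*Example 4.6.* The family is contained in $\mathcal U_c$ for $c(p)=|p|$, so its class is generatable. Suppose regions $Q(S)$ exist. For $m=0,1$ choose a large enough sample $A_m\subseteq L(N(1,m,\emptyset))$. Taking $L=K$ and $E=A_m$ gives a formula $\varphi_m\in Q(A_m)$ with
$$[\varphi_m]\subseteq N(1,m,\emptyset),\qquad[\varphi_m]\not\subseteq[A_m].$$
Choose an eventually zero point $u_m\in[\varphi_m]\setminus[A_m]$. The two questions are disjoint and their labels clash. So $g=\{u_0,u_1\}$ is a guard, and $A_0\cup A_1\subseteq L(V_g)$.

Take a large enough sample $S\subseteq L(V_g)$ that contains $A_0\cup A_1$ and a formula with footprint $\Omega\setminus(T_g\cup[\varphi_0]\cup[\varphi_1])$. Since the regions grow, $E=S\cup\{\varphi_0,\varphi_1\}$ lies in $S\cup Q(S)$. It implies all of $L(V_g)$, which violates the criterion with $L=K=L(V_g)$. □

## D THEOREM 5.1: THE DICHOTOMY

Work in the Stone space of completions of $T_0$. A sentence rules out a clopen set. A theory $K$ over $T_0$ consists of all sentences that rule out subsets of a certain open set $U_K$. It is finitely axiomatizable over $T_0$ exactly when $U_K$ is clopen. The algebra is atomic exactly when the isolated points are dense.

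*(a), necessity.* A finite axiomatization is a finite core.

*(a), sufficiency.* For every countable class there is a rule that selects, from the first $t$ examples, a member $L_t$ such that $S_t\subseteq L_t\subseteq K$ at all late rounds of every text for $K$ (Kleinberg & Mullainathan, 2024; see Anonymous, 2027, Appendix D.1). Output a sentence that rules out exactly one isolated point of $U_{L_t}$ not ruled out by $E_t$. If this is impossible, output $x_1$.

At a late round, the part of $U_{L_t}$ already ruled out consists of the clopen set ruled out by $S_t$ and finitely many isolated points. This part is clopen and $U_{L_t}$ is not. So the remainder is a nonempty open set, and it contains an isolated point. The corresponding sentence is novel and lies in $L_t\subseteq K$.

*(b).* Some nonempty clopen set has no isolated points. It is compact, metrizable and zero-dimensional, hence homeomorphic to $\Omega$ by Brouwer's theorem (Kechris, 1995, Theorem 7.4). Let $\mathcal X_0$ consist of the sentences that rule out only points of this set, with those points as footprints, and let $Z=\emptyset$. As in A.2 the span is branching, and each $L(U)$ is a theory over $T_0$. Theorem 4.3 applies. Being a list of theories is a closed condition, so restricting to such lists preserves the upper bound. □

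## E THE POISON RANK AND THE INTERMEDIATE LEVEL

From a state with an ordinal rank, the auditor can keep lowering the rank until some move has no reply. From a state of rank $\infty$, every move has a reply leading to a state of rank $\infty$. So the poison rank is $\infty$ exactly when one can reply forever.

### E.1 Theorem 6.1: identifiable classes

*Necessity.* Let $G$ generate $\mathcal H$ in the limit. Every finite sequence inside $K\in\mathcal H$ has a *$K$-locking* extension inside $K$, after which $G$ succeeds for $K$ on all further extensions inside $K$. Otherwise we could alternate failures with the strings of $K$ and obtain a text with infinitely many failures.

During an audit, maintain a sequence $\sigma$ whose set of entries is $S$, whose outputs under $G$ include $O$, and which is locking for the current language. When $K'$ is named, extend $\sigma$ to a $K'$-locking sequence and reply with its set of entries. When $x$ is shown, append it and reply with the output of $G$. This reply is legal by locking and monotonicity. So the poison rank is $\infty$.

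*Sufficiency.* Fix an identifier. For every move at a state of rank $\infty$, fix a reply that keeps the rank $\infty$. The generator simulates an audit in which $S\subseteq S_t$ and all its earlier outputs lie in $O\cup\{x_1\}$. Let $K_t$ be the identifier's guess at round $t$.

1. If $S_t\not\subseteq K_t$, output $x_1$.
2. Otherwise, if $K_t$ is not the current language, look up the reply $T$ to naming it. If $T\not\subseteq S_t$, output $x_1$ and leave the state unchanged. If $T\subseteq S_t$, make that move.
3. If no output has been made, $K_t$ is now current. Show $x_1,\dots,x_t$ in turn and output the last reply.

An output from step 3 lies in $K_t\setminus\Psi(E_t)$. Eventually $K_t$ is always the target $K$. If $K$ is not yet current, the state stays fixed until one fixed finite subset of $K$ has appeared. From then on every round reaches step 3 and succeeds. □

### E.2 Theorem 6.2: the intermediate level

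*Upper bounds.* The tell-tale condition is Borel. Poison rank $\infty$ says that some set of states contains the initial state and admits, for every move, a reply staying in the set. This is analytic. Non-uniform generatability asserts the existence of $G$ and of a sequence of thresholds satisfying countably many Borel conditions, so it is analytic too.

*The families.* The trees on $\mathbb N$ with an infinite branch form an analytic-complete set (Kechris, 1995, Theorem 27.1). After taking the union with a fixed well-founded tree of infinite height, we may assume that the given tree $T$ has nodes of every length.

Relabel the even cells as $B_{s,j}$, with label $s$, where $s\in\mathbb N^{<\mathbb N}$ is nonempty and $j\in\mathbb N$. Form the guards for this labelling, and put
$$W_n=\bigcup\{B_{s,j}:s\in T,\ |s|=n,\ j\in\mathbb N\},\qquad W_n'=\bigcup_{m\ge n}W_m.$$
Let $\mathcal V_T$ consist of all $V_g$ and all $D\cup W_n$ with $n\ge1$ and $D\subseteq\Lambda$ clopen. Define $\mathcal V_T'$ in the same way with $W_n'$. Both $L(\mathcal V_T)$ and $L(\mathcal V_T')$ depend continuously on $T$.

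*The first class is identifiable.* A formula with footprint $D$ is a tell-tale for $D\cup W_n$. Indeed, a member between $D$ and $D\cup W_n$ omits $o$, so it has the form $D'\cup W_{n'}$. Since $D$ meets finitely many cells and $W_{n'}$ contains infinitely many, $n'=n$, and the member equals $D\cup W_n$.

A formula whose footprint is a cube around $o$ inside $V_g$ is a tell-tale for $V_g$. Only sets $V_{g'}$ contain $o$, and for $g'\ne g$ the set $V_{g'}$ contains $T_g$ and so is not inside $V_g$.

*A generator yields a branch.* If either class is generatable in the limit, Lemma 3.1 gives a normal winning strategy for its family. Repeatedly choose $n$ larger than the lengths of all labels obtained so far. With $R$ the last set shown, exhaust $R\cup W_n$, or $R\cup W_n'$ for the second family, until a round is won. The winning cube has a label in $T$ of length at least $n$, and all the cubes obtained earlier remain live. By Lemma 3.2(a) the labels are pairwise comparable, so they determine an infinite branch.

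*A branch yields generators.* Let $f$ be a branch and put $R_t=[S_t]$. While $o\notin R_t$, output a formula whose footprint is a cell $B_{f|n_t,\,j}$ disjoint from the used set, for a length $n_t$ specified below. Such a cell exists because the used set meets finitely many cells. Once $o\in R_t$, follow the rescue rule, which succeeds at every such round by Lemma 3.2(b).

For $\mathcal V_T$, take $n_t=n$ when an identifier guesses $D\cup W_n$, and output $x_1$ instead when it guesses some $V_g$. This generates $L(\mathcal V_T)$ in the limit.

For $\mathcal V_T'$, take $n_t=t$. On any stream in $L(D\cup W_n')$, all rounds $t\ge n$ succeed. On any stream in $L(V_g)$, all rounds succeed once $t$ exceeds the lengths of the two labels of $g$. Since $|S_t|\le t$, these bounds are non-uniform thresholds.

Thus each of the two properties holds exactly when $T$ has an infinite branch, which proves completeness in (a) and (b).

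*Unbounded ranks.* By induction on $\alpha<\omega_1$, the lists for which a given state has rank at most $\alpha$ form a Borel set. Suppose the ordinal poison ranks of identifiable classes of propositional theories had a countable bound. Then Theorem 6.1 would make the property in (a) Borel, contradicting its completeness. □
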